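# Solvency Markov Decision Processes with Vanishing Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvency Markov decision process (MDP), introduced by Brázdil et al., an investor earns interest at rate $r$ on savings, pays it on debt, and tries to avoid bankruptcy. We ask how the minimum initial wealth needed to survive with probability $p\in(0,1)$ behaves as $r\to0$.

For a fixed strongly connected MDP in which no mean-payoff optimal behaviour is riskless, we prove that this wealth is $a_1r^{-1}+a_2r^{-1/2}+a_3r^{-1/6}+o(r^{-1/6})$, and we determine all three coefficients. The third is non-zero exactly when the investor cannot move back and forth, free of charge, between a safest and a riskiest optimal behaviour. This can be checked in polynomial time. When $a_3=0$, the first two terms are accurate up to a constant. We also treat the riskless cases. Finally, we extend the expansion beyond strongly connected MDPs, provided that the maximal end component relevant to $p$ has a risky optimal behaviour and shares its mean payoff with no other.

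## 1 Introduction

A Markov decision process describes a controller who repeatedly picks actions with random outcomes. When actions earn or cost money, the controller is an investor, and a basic concern is to stay solvent. Berger et al. [1] studied this concern in *solvency games*. Brázdil, Chen, Forejt, Novotný and Simaitis [3] added control states and interest. In their model the wealth is multiplied by $\varrho=1+r$ in each step before the gain is added, and the investor is bankrupt if the debt grows without bound.

Their central quantity is the least initial wealth $\mathbf W_r(s,p)$ with which bankruptcy can be avoided from state $s$ with probability $p$. Up to sign, it is the optimal value-at-risk of the discounted reward. For $p=1$ they show that *oblivious* strategies, which ignore the wealth, are optimal. For general $p$ they prove NP-hardness and give an approximation algorithm that unfolds the MDP to a depth of roughly $1/r$.

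The interest for a single step is usually tiny, and this is where the unfolding is most expensive. We therefore ask: *what happens to the minimum wealth as the interest vanishes?* The optimal *expected* discounted reward has an expansion in integer powers of $r$ [13]. For a quantile, the central limit theorem suggests a term of order $r^{-1}$, a term of order $r^{-1/2}$, and a bounded remainder. We show that the remainder can be unbounded, and we find its exact size.

**Contribution.** Let $M$ be strongly connected, with optimal mean payoff $g$. The actions that sustain this payoff form disjoint end components, which we call *regimes*. Let $\alpha$ and $\beta$ be the least and the greatest variance per step attainable in the regimes. For $\alpha>0$ and $0<p<1$ we prove

$$\mathbf W_r(s,p)=-\frac gr+\frac{q}{r^{1/2}}+\kappa\,\frac{\min(p,p_0)-pp_0}{G'(q)}\cdot\frac1{r^{1/6}}+o(r^{-1/6}).$$

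Here $G$ is a two-piece normal distribution function determined by $\alpha$ and $\beta$, and $q=G^{-1}(p)$, $p_0=G(0)$. The constant $\kappa\ge0$ depends only on $M$.

- We have $\kappa=0$ if and only if one regime attains both $\alpha$ and $\beta$. In that case the remainder is $O(1)$.
- The constant $\kappa$ is the value of a variational problem. It has a closed form when there are two regimes, and in general it can be approximated by linear programs.
- If $0<\alpha<\beta$, deterministic oblivious strategies need $\Omega(r^{-1/2})$ more wealth than optimal ones.

We also settle the case $\alpha=0$. For MDPs that are not strongly connected, we reduce the question to a single maximal end component, provided that it has $\beta>0$ and that no other has the same mean payoff. Throughout, the MDP is fixed and the error constants depend on it.

A positive $\kappa$ requires regimes that tie in mean payoff, as happens when risks are fairly priced but changing one's position costs a fee. The exponent then has a heuristic explanation. The break-even wealth is $-g/r$, and the investor wants high variance below it and low variance above it. Switching at every crossing is too expensive, so the investor tolerates the wrong regime in a band of width $d$. The fees then total about $r^{-1/2}/d$, and the wrong regime costs about $d^2r^{1/2}$. These balance at $d=r^{-1/3}$, where both equal $r^{-1/6}$.

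Section 2 fixes notation, Section 3 treats strongly connected MDPs, and Section 4 treats the others. The longer proofs are in the appendix.

**Related work.** Later work on threshold probabilities for discounted rewards concerns a given discount factor. It includes gap algorithms for percentile queries [14] and the approximation of these probabilities in Markov chains [2]. For independent gains without control, Gerber [7] proved a discounted central limit theorem with error $O(\sqrt r)$. Our result shows that with control the error can be of exact order $r^{1/3}$.

The second term of the expansion is what diffusion theory predicts, and its form is not new. The rule of playing boldly when behind and cautiously when ahead appears in McNamara [11] and Pestien and Sudderth [12]. Two-piece normal limits occur in nonlinear central limit theorems and bandit problems, see [4], and Krylov [9] bounds convergence rates in such theorems. In these models the variance can be changed for free. The variances of mean-payoff optimal strategies were studied by Mandl [10].

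Cube-root bands are familiar from diffusion models with a small switching or transaction cost [5, 8]. Soner and Touzi [16] describe the resulting loss through an auxiliary ergodic control problem. We borrow this idea, as well as the method of perturbed test functions [6]. In our setting the diffusion, the regimes and the switching costs must all be extracted from a finite MDP, and a switch may have a random destination. To our knowledge, neither the $r^{-1/6}$ term nor the criterion for its presence was known for MDPs.

## 2 Preliminaries

Asymptotic notation refers to $r\to0$. Hidden constants may depend on the MDP and on $p$, but not on the state or the wealth.

**Definition 1 (Solvency MDP [3]).** A solvency MDP $M$ has a finite set $S$ of states and a finite non-empty set of actions at each state. Every state-action *pair* $(s,a)$ has a rational distribution $T(s,a)$ on $S$ and a rational gain $F(s,a)$. Given $\varrho=1+r>1$, playing $a$ in state $s$ with wealth $x$ leads to a state drawn from $T(s,a)$ and to wealth $\varrho x+F(s,a)$.

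We allow real $r$ and $x$, and write $P_{sa}u=\sum_tT(s,a)(t)\,u(t)$. Strategies may use the history and randomisation. A strategy is *oblivious* if it uses only the current state.

An *end component* is a non-empty set of pairs whose states are closed under these pairs and mutually reachable through them. The MDP is *strongly connected* if its pairs form one end component. In that case any state can be reached in a time with an exponential tail.

**Objectives.** A run is *winning* if its wealth is bounded below. By [3], this is equivalent to

$$x_0+\sum_{n\ge0}\varrho^{-n-1}F(s_n,a_n)\ge0. \tag{1}$$

Let $\mathit{Val}_r(s,x)$ be the supremum of the winning probability from state $s$ and wealth $x$. Put $\mathbf W_r(s,p)=\inf\{x\mid \mathit{Val}_r(s,x)\ge p\}$.

**Relationship with mean-payoff MDPs.** A *flow* is a probability distribution $\pi$ on pairs such that $\sum_a\pi(t,a)=\sum_{s,a}\pi(s,a)T(s,a)(t)$ for all $t$. Let $g$ be the maximum of $\sum\pi(s,a)F(s,a)$ over flows. For strongly connected $M$ this is the optimal mean payoff [13]. A pair is *free* if some optimal flow uses it, and *costly* otherwise.

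By linear programming duality with strict complementarity [15], there is $h\in\mathbb Q^S$ such that the *cost*

$$c(s,a)=g+h(s)-F(s,a)-P_{sa}h$$

is zero on free pairs and positive on costly pairs. Fix such an $h$, and a lower bound $c_0>0$ on the positive costs.

Averaging shows that the free pairs are the support of a single flow. They therefore split into end components with disjoint state sets, called *regimes*. A *class* is a regime, or a single state outside all regimes.

For a free pair, let $v(s,a)$ be the variance of $h(t)$ when $t$ is drawn from $T(s,a)$. For a regime $R$, let $\alpha_R$ and $\beta_R$ be the minimum and maximum of $\sum\pi(s,a)v(s,a)$ over flows supported in $R$. Put $\alpha=\min_R\alpha_R$ and $\beta=\max_R\beta_R$. A regime is *cautious* if $\alpha_R=\alpha$, and *bold* if $\beta_R=\beta$. All these objects are computable in polynomial time by linear programming.

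**Example 2.** An investor runs one of two businesses. Business $i\in\{1,2\}$ earns $\pm i$ per step with equal probabilities, and changing business costs $\frac12$.

Formally, the states are $(i,\sigma)$ with $\sigma=\pm1$. The action *stay* gains $i\sigma$, while *move* gains $i\sigma-\frac12$ and changes $i$. Both redraw $\sigma$ uniformly. Here $g=0$, we can take $h(i,\sigma)=i\sigma$, and *move* has cost $\frac12$. The two businesses are the regimes, with $\alpha=1$ and $\beta=4$.

The costs of moving between regimes are encoded by the polyhedron

$$\mathcal U=\{u\in\mathbb R^S\mid P_{sa}u-u(s)\le c(s,a)\text{ for all pairs }(s,a)\}.$$

Let $D(s,R)$ be the infimum of the expected total cost of reaching $R$ almost surely from $s$. If $u$ is constant on a class $i$, we write $u_i$ for its value there. A pair is *at* $i$ if its state belongs to $i$.

**Lemma 3.** *Let $M$ be strongly connected and let $R$ be a regime.*

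1. *Every $u\in\mathcal U$ is constant on classes, and $\max u-\min u$ is bounded on $\mathcal U$.*
2. *Every $u\in\mathcal U$ satisfies $u_R-u(s)\le D(s,R)$. Moreover, $-D(\cdot,R)\in\mathcal U$.*
3. *For $u=-D(\cdot,R)$, at every class other than $R$ there is a costly pair with $P_{sa}u-u(s)=c(s,a)$.*

*Proof.* For $u\in\mathcal U$, the value $u(s_n)$ minus the accumulated cost is a supermartingale. Hence $u(t)-u(s)$ is at most the expected cost of any way of reaching $t$ from $s$ almost surely. Travel inside a regime is free, so we obtain item 1 and the inequality in item 2. The rest of item 2 follows from $D(s,R)\le c(s,a)+P_{sa}D(\cdot,R)$. If item 3 failed at a class, we could lower $u$ slightly on that class without leaving $\mathcal U$, contradicting item 2. ∎

## 3 Strongly Connected Case

In this section $M$ is strongly connected. Until Section 3.3 we also assume $\alpha>0$.

### 3.1 The Expansion

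Let $\varphi(x)=e^{-x^2/\alpha}$ for $x\ge0$ and $\varphi(x)=e^{-x^2/\beta}$ for $x\le0$. Let $G$ be the distribution function with density proportional to $\varphi$, and put

$$p_0=G(0)=\frac{\sqrt\beta}{\sqrt\alpha+\sqrt\beta},\qquad \Gamma(p)=\min(p,p_0)-pp_0 .$$

Put $\lambda_R(z)=2z/\alpha_R$ for $z\ge0$ and $\lambda_R(z)=2z/\beta_R$ for $z\le0$. Define $\lambda$ in the same way from $\alpha$ and $\beta$. The function $\ell_R=\lambda-\lambda_R\ge0$ measures the loss from using $R$ at rescaled wealth $z$. It vanishes on $z\ge0$ if $R$ is cautious, and on $z\le0$ if $R$ is bold.

A *curve* is a map $U:\mathbb R\to\mathbb R^S$ whose values are constant on classes, such that $U'$ has compact support and $U''$ is Lipschitz. Define

$$\kappa=\sup\Big\{\int_{\mathbb R}\min_R\big(\ell_R(z)-U_R''(z)\big)\,dz\ \Big|\ U\text{ is a curve with values in }\mathcal U\Big\}. \tag{2}$$

The integrand has compact support because $\min_R\ell_R=0$. The zero curve shows $\kappa\ge0$.

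**Theorem 4.** *Let $M$ be strongly connected with $\alpha>0$. Uniformly in $s\in S$ and $x\in\mathbb R$,*

$$\mathit{Val}_r\Big(s,-\frac gr+\frac x{\sqrt r}\Big)=G(x)-\kappa\,\Gamma(G(x))\,r^{1/3}+o(r^{1/3}).$$

*If $\kappa=0$, the error is $O(\sqrt r)$.*

The proof is in Section 3.2. We first derive the expansion of the minimum wealth and examine $\kappa$.

**Theorem 5.** *Let $M$ be strongly connected with $\alpha>0$. For $p\in(0,1)$ and $q=G^{-1}(p)$,*

$$\mathbf W_r(s,p)=-\frac gr+\frac q{\sqrt r}+\frac{\kappa\,\Gamma(p)}{G'(q)}\,r^{-1/6}+o(r^{-1/6}).$$

*If $\kappa=0$, the error is $O(1)$.*

*Proof.* At $x=q+tr^{1/3}$, Theorem 4 gives the value $p+\big(tG'(q)-\kappa\Gamma(p)\big)r^{1/3}+o(r^{1/3})$. For small $r$, this is above $p$ if $t>\kappa\Gamma(p)/G'(q)$ and below $p$ if $t<\kappa\Gamma(p)/G'(q)$. The claim follows because the value is monotone in the wealth. If $\kappa=0$, use $x=q\pm t\sqrt r$ with a large constant $t$. ∎

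**Proposition 6.** *If some regime is both cautious and bold, then $\kappa=0$. Otherwise, let $R_1$ be cautious and $R_2$ bold, and put*

$$C=D(R_1,R_2)+D(R_2,R_1),\qquad\theta_+=\frac1\alpha-\frac1{\alpha_{R_2}},\qquad\theta_-=\frac1{\beta_{R_1}}-\frac1\beta .$$

*Then*

$$0<\kappa\le\kappa^*:=\Bigg(\frac{3C}{2\big(\theta_+^{-1/2}+\theta_-^{-1/2}\big)}\Bigg)^{2/3},$$

*and $\kappa=\kappa^*$ if $R_1$ and $R_2$ are the only regimes.*

*Proof.* If $R$ is cautious and bold, then $\ell_R=0$, so every integral in (2) is at most $-\int U_R''=0$.

Suppose that no regime is both. For each $R$ choose a smooth, compactly supported probability density $b_R$ whose support lies in an open half-line on which $\ell_R>0$. Let $b_0$ be one of these densities. Let $U$ vanish near $-\infty$ and outside the regimes, with $U_R''=\varepsilon(b_R-b_0)$. For small $\varepsilon>0$ we have $\varepsilon b_R\le\ell_R$ and $\|U\|_\infty\le c_0/2$. So $U$ has values in $\mathcal U$ and its integrand is at least $\varepsilon b_0$. Hence $\kappa\ge\varepsilon$.

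For the upper bound, take a curve in $\mathcal U$ with integral $I>0$, and put $d=U_{R_1}-U_{R_2}$. For every $z$,

$$I\le\int_{-\infty}^z(\ell_{R_2}-U''_{R_2})+\int_z^\infty(\ell_{R_1}-U''_{R_1})=d'(z)+\theta_\pm z^2,$$

where $\pm$ is the sign of $z$. Integrate $d'\ge I-\theta_\pm z^2$ over the interval where the right side is positive. By Lemma 3, $d$ changes by at most $C$. Therefore $\frac23I^{3/2}(\theta_+^{-1/2}+\theta_-^{-1/2})\le C$, which says $I\le\kappa^*$.

Finally, suppose that there are only two regimes. Let $U$ move along the segment from $-D(\cdot,R_2)$ to $-D(\cdot,R_1)$ with $d'(z)=\max(\kappa^*-\theta_\pm z^2,0)$. This is possible because $\int d'=C$. Since $\int U_{R_2}''=0$, the integral in (2) equals $\int\min(\ell_{R_1}-d'',\ell_{R_2})$. This integrand is $2\theta_+z$ on $(0,\sqrt{\kappa^*/\theta_+})$ and zero almost everywhere else, so the integral is $\kappa^*$. Mollifying $U$ gives curves in $\mathcal U$ whose second derivatives converge to $U''$ in $L^1$. Thus $\kappa=\kappa^*$. ∎

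In Example 2 we have $C=1$ and $\theta_\pm=\frac34$, so $\kappa=\frac34$. Also $p_0=\frac23$ and $G'(0)=2/(3\sqrt\pi)$. Hence

$$\mathit{Val}_r(s,0)=\tfrac23-\tfrac16r^{1/3}+o(r^{1/3}),\qquad \mathbf W_r(s,\tfrac23)\sim\tfrac{\sqrt\pi}4\,r^{-1/6}.$$

Without the fee there would be a single regime, and $\mathbf W_r(s,\frac23)$ would stay bounded.

### 3.2 Upper and Lower Bounds

Both bounds in Theorem 4 come from certificates that do not depend on $r$. For a curve $U$, put

$$\mathit{Adv}(s,a,z)=P_{sa}U(z)-U_s(z)-c(s,a).$$

This is zero for free pairs.

**Definition 7 (Certificate).** Let $U$ be a curve, let $m:\mathbb R\to\mathbb R$ be Lipschitz with compact support, and let $\eta>0$. The *mass* of $(U,m,\eta)$ is $\bar m=\int m$.

- The triple is an *upper certificate* if, for all $z$, every costly pair has $\mathit{Adv}(s,a,z)\le-\eta$ and every regime has $\ell_R(z)-U_R''(z)\ge m(z)$.
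- It is a *lower certificate* if, for all $z$ and every class $i$, either some costly pair at $i$ has $\mathit{Adv}(s,a,z)\ge\eta$, or $i$ is a regime with $\ell_i(z)-U_i''(z)\le m(z)$.

A lower certificate tells the investor, at each rescaled wealth $z$, whether to leave the current regime or to remain in it. The next proposition is proved in Appendix A.1.

**Proposition 8.** *If there is an upper certificate of mass $\bar m$, then, uniformly in $s$ and $x$,*

$$\mathit{Val}_r(s,-g/r+x/\sqrt r)\le G(x)-\bar m\,\Gamma(G(x))\,r^{1/3}+O(\sqrt r).$$

*A lower certificate gives the reverse inequality. The hidden constant depends on the certificate.*

It remains to show that there is no gap between the two kinds of certificate. Appendix A.2 does this by discretising (2) and choosing an optimal solution that has a tight constraint at every class and grid point.

**Lemma 9.** *There are upper certificates with masses tending to $\kappa$, and lower certificates whose masses have upper limit at most $\kappa$. If $\kappa=0$, there are certificates of both kinds with mass $0$.*

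*Proof of Theorem 4.* Apply Proposition 8 to the certificates of Lemma 9. Let $r\to0$ for each fixed certificate, and then pass to the limit in the masses. If $\kappa=0$, use the two certificates of mass $0$. ∎

Appendix A.2 also shows that, for fixed $M$, a linear program with $O(\varepsilon^{-2})$ variables and constraints gives $\kappa$ up to relative error $O(\varepsilon)$.

In contrast with the case $p=1$, ignoring the wealth is expensive.

**Corollary 10.** *Let $0<\alpha<\beta$ and $p\in(0,1)$. There is $\varepsilon>0$ such that, for small $r$, no deterministic oblivious strategy wins with probability at least $p$ from state $s$ and wealth $\mathbf W_r(s,p)+\varepsilon r^{-1/2}$.*

*Proof.* There are finitely many such strategies, so fix one and start with wealth $-g/r+x/\sqrt r$. The induced Markov chain enters a bottom component in a time with an exponential tail. This changes $x$ by $o(1)$ in probability.

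If the component has mean payoff below $g$, the winning probability there tends to $0$, by (3) in Appendix A.1. Otherwise the component lies in a regime and has a variance $\sigma^2\in[\alpha,\beta]$. Theorem 4, applied to the component, gives the limit $\Phi(x\sqrt2/\sigma)$, where $\Phi$ is the standard normal distribution function.

Now $G(x)=2p_0\Phi(x\sqrt{2/\beta})$ for $x\le0$, and $1-G(x)=2(1-p_0)\big(1-\Phi(x\sqrt{2/\alpha})\big)$ for $x\ge0$. Since $p_0>\frac12$, all the limits above are smaller than $p$ at $x=q$. By continuity this persists at $x=q+2\varepsilon$ for some $\varepsilon>0$. Theorem 5 completes the proof. ∎

### 3.3 Riskless Regimes

If $\alpha=0$, an investor who is slightly ahead can lock in survival. Repeated switching is then unnecessary, and the third term disappears. The proof is in Appendix A.3.

**Theorem 11.** *Let $M$ be strongly connected with $\alpha=0$, and let $p\in(0,1)$.*

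1. *Suppose $\beta>0$. Let $G$ have density proportional to $e^{-x^2/\beta}$ for $x<0$ and zero for $x>0$. Then $\mathit{Val}_r(s,-g/r+x/\sqrt r)=G(x)+O(\sqrt r\log\frac1r)$ uniformly, and*
$$\mathbf W_r(s,p)=-g/r+G^{-1}(p)/\sqrt r+O(\log\tfrac1r).$$
2. *If $\beta=0$, then $\mathbf W_r(s,p)=-g/r+O(1)$.*

## 4 General Case

Now let $M$ be arbitrary. Each maximal end component (MEC) is a strongly connected MDP with its own optimal mean payoff. Fix a MEC $E$ with mean payoff $g$. Let $B$ be the union of the MECs with larger mean payoff, and let $b$ be the maximal probability of reaching $B$ from $E$.

For $u\in[0,1]$, stop the process at its first visit to $B\cup E$. Pay $1$ on $B$, pay $b+(1-b)u$ on $E$, and pay $0$ if the process never stops. Let $\Pi_s(u)$ be the maximal expected payment from $s$. The payment on $E$ reflects that an investor who fails there still has time to try for $B$.

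The function $\Pi_s$ is convex, non-decreasing and $1$-Lipschitz. Its values at $0$ and $1$ are the maximal probabilities of reaching $B$ and $B\cup E$.

**Theorem 12.** *Suppose that $E$ has $\beta>0$ and that no other MEC has mean payoff $g$. Let $\Pi_s(0)<p<\Pi_s(1)$, and let $u$ be the unique solution of $\Pi_s(u)=p$. Then, for every state $t$ of $E$,*

$$\mathbf W^M_r(s,p)=\mathbf W^E_r(t,u)+o(r^{-1/6}).$$

The proof is in Appendix B. If the MECs have pairwise distinct mean payoffs, then their intervals $(\Pi_s(0),\Pi_s(1))$ cover all but finitely many $p\in(0,1)$.

## 5 Conclusions

We have determined the minimum wealth of every strongly connected solvency MDP, for $0<p<1$, up to $o(r^{-1/6})$. The three terms reflect the best mean payoff, the range of variances compatible with it, and the cost of moving through that range.

Several questions remain. When MECs tie in mean payoff, the investor faces irreversible choices between them, and our reduction does not apply. We do not know whether $\kappa$ is always algebraic. Finally, error bounds with explicit dependence on $M$ would turn the expansion into an approximation algorithm for a given small rate.

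# Technical Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 8

Steps 1 and 2 hold for every strongly connected MDP, including those with $\alpha=0$.

**Step 1: centring.** Put $\xi_n=F(s_n,a_n)-g+h(s_{n+1})-h(s_n)$. These variables are bounded. Given the history and $a_n$, the mean of $\xi_n$ is $-c(s_n,a_n)$, and for a free pair its variance is $v(s_n,a_n)$.

By summation by parts, the sum in (1) equals $g/r+\sum_n\varrho^{-n-1}\xi_n+O(1)$ on every run. Let $V(s,y)$ be the supremum of the probability that $y+\sum_n\varrho^{-n-1}\xi_n\ge0$. Then $\mathit{Val}_r(s,-g/r+y)$ lies between $V(s,y-O(1))$ and $V(s,y+O(1))$.

The claimed bounds are $O(\sqrt r)$-Lipschitz in $y=x/\sqrt r$, so it suffices to prove them for $V$. The corresponding wealth evolves by $y_{n+1}=y_n+ry_n+\xi_n$.

**Step 2: tails.** Put $L=r^{-1/2}\log\frac1r$. Then

$$V(s,y)=O(r)\ \text{ for }y\le-L/2,\qquad V(s,y)=1-O(r)\ \text{ for }y\ge L/2. \tag{3}$$

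Indeed, $\sum_n\varrho^{-n-1}(\xi_n+c(s_n,a_n))$ is the limit of a martingale, and $\sum_n\varrho^{-2n-2}\le1/(2r)$. By the Azuma–Hoeffding inequality, its absolute value exceeds $L/4$ with probability $\exp(-\Omega(\log^2\frac1r))$. Since $c\ge0$, the first claim follows. For the second, go to a regime and then use only free pairs. The total cost of doing so has an exponential tail.

**Step 3: the test function.** In a strongly connected MDP with any rewards $f$ and optimal mean payoff $\gamma$, the equations $\gamma+w(s)=\max_a(f(s,a)+P_{sa}w)$ have a solution [13, Chapters 8 and 9]. Apply this inside a regime $R$ to the rewards $-v/2$ and $v/2$, obtaining $w^+$ and $w^-$.

Put $w(s,\psi)=\psi w^+(s)$ for $\psi\ge0$ and $w(s,\psi)=|\psi|w^-(s)$ for $\psi\le0$. Then, for $s$ in $R$,

$$\max_{a\text{ free}}\Big(-\frac\psi2v(s,a)+P_{sa}w(\cdot,\psi)\Big)-w(s,\psi)=-\mu_R(\psi), \tag{4}$$

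where $\mu_R(\psi)=\frac12\min(\alpha_R\psi,\beta_R\psi)$. Outside the regimes put $w=0$. Note that $\mu_R$ is the inverse function of $\lambda_R$, and its slopes are at least $\alpha/2$.

Fix a certificate $(U,m,\eta)$. Below, $\pm$ means $+$ for an upper certificate and $-$ for a lower one. Write $z=r^{1/3}y$ and $e(y)=r+r^2y^2$. For a constant $K$ chosen later, define

$$\psi(y)=\lambda(ry)-r^{2/3}m(z)\pm Ke(y),\qquad H(y)=\int_0^y\exp\Big(-\int_0^{y'}\psi\Big)\,dy'.$$

For a state $s$ in class $i$, define

$$f_i(y)=H\big(y+U_i(z)\big),\qquad \psi_i(y)=\psi(y)-r^{2/3}U_i''(z),$$

$$f(s,y)=f_i(y)+f_i'(y)\,w(s,\psi_i(y)).$$

**Step 4: the drift.** We work on $|y|\le2L$, enlarged by a bounded amount where necessary. In this step the hidden constants do not depend on $K$, provided that $r$ is small enough in terms of $K$. This is because $Ke=o(r^{2/3})$ and $Ke'=o(r)$ in this range.

The functions $\psi$ and $\psi_i$ are $O(r)$-Lipschitz and of size $O(r|y|+r^{2/3})$. In particular, they are $o(1)$ and their squares are $O(e)$. Differentiation gives

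$$-\frac{f_i''}{f_i'}=\psi(y+U_i)\,(1+r^{1/3}U_i')-\frac{r^{2/3}U_i''}{1+r^{1/3}U_i'}=\psi_i(y)+O(r).$$

For the last equality, note that $U_i'(z)$ vanishes unless $y=O(r^{-1/3})$, and there $\psi=O(r^{2/3})$. So for bounded $d$,

$$f_i'(y+d)=f_i'(y)\big(1-\psi_i(y)d+O(e)\big),$$

$$f_i(y+d)=f_i(y)+f_i'(y)\big(d-\tfrac12\psi_i(y)d^2+O(e)\big).$$

Let $\mathcal D(s,a,y)$ be the expected change of $f$ when $a$ is played at $(s,y)$. The wealth changes by the bounded amount $d=ry+\xi$. For every state $t$ we have $f(t,y+d)=H(y)+H'(y)\big(d+U_t(z)+o(1)\big)$. Thus, for every pair,

$$\mathcal D(s,a,y)=H'(y)\big(\mathit{Adv}(s,a,z)+o(1)\big). \tag{5}$$

For a free pair in a regime $R$ we need more precision. The successor $t$ lies in $R$, and $\mathbb Ed=ry$ and $\mathbb Ed^2=v(s,a)+r^2y^2$. Moreover,

$$f_R'(y+d)\,w(t,\psi_R(y+d))=f_R'(y)\big(w(t,\psi_R(y))+O(e)\big).$$

With (4), this gives

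$$\max_{a\text{ free}}\mathcal D(s,a,y)=f_R'(y)\big(ry-\mu_R(\psi_R(y))+O(e)\big). \tag{6}$$

Since $\ell_R(ry)=r^{2/3}\ell_R(z)$, we have

$$\psi_R(y)=\lambda_R(ry)+r^{2/3}\big(\ell_R-U_R''-m\big)(z)\pm Ke(y).$$

Choose $K$ so that $\alpha K/2$ exceeds the hidden constant in (6) by at least $1$. For an upper certificate, (6) is then at most $-ef_R'$. For a lower certificate, it is at least $ef_R'$ wherever $\ell_R-U_R''\le m$. From now on constants may depend on $K$.

**Step 5: the shape of $H$.** For $|x|\le2\log\frac1r$,

$$H'(x/\sqrt r)=\varphi(x)\,\exp\Big(r^{1/3}\int_0^{xr^{-1/6}}m\Big)\,\exp\big(\mp K\sqrt r\,(x+x^3/3)\big).$$

Hence $H'=O(1)$ and $H(L)-H(-L)=\Theta(r^{-1/2})$.

Dropping the last factor changes integrals over $x$ by $O(\sqrt r)$. The middle factor is constant on each side of an interval of length $O(r^{1/6})$ around $0$, and varies by $O(r^{1/3})$ inside it. Replacing it by a step function at $0$ therefore also changes integrals by $O(\sqrt r)$. The ratio of its right and left values is $\omega=\exp(\bar mr^{1/3})$.

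Multiplying the positive half of $\varphi$ by $\omega$ and normalising gives the distribution function

$$\frac{G(x)}{p_0+\omega(1-p_0)}\quad(x\le0),\qquad 1-\frac{\omega(1-G(x))}{p_0+\omega(1-p_0)}\quad(x\ge0).$$

Expanding in $r^{1/3}$, we obtain for $y=x/\sqrt r\in[-L,L]$

$$\frac{H(y)-H(-L)}{H(L)-H(-L)}=G(x)-\bar m\,\Gamma(G(x))\,r^{1/3}+O(\sqrt r). \tag{7}$$

**Step 6: leaving the interval.** For $|y|>L$ the proposition follows from (3), so let $|y|\le L$. Note that $f(t,y')=H(y')+O(1)$ for $|y'|\le 2L$.

*Upper certificate.* By (5) and (6), for fixed small $r$, the drift of $f$ on $[-L,L]$ is at most a negative constant under every action. So under every strategy the wealth leaves $[-L,L]$ in finite expected time, with bounded overshoot. Let $P^+$ be the probability of leaving at the top. Optional stopping gives

$$P^+H(L)+(1-P^+)H(-L)\le H(y)+O(1).$$

By (3), the winning probability is at most $P^+ +O(r)$. Now apply (7).

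*Lower certificate.* We play in rounds of bounded length. Suppose a round starts at $(s,y')$ with $|y'|\le L$, where $s$ is in class $i$, and put $z=r^{1/3}y'$.

If $i$ is a regime with $\ell_i(z)-U_i''(z)\le m(z)$, the round consists of one maximising action from (6).

Otherwise some costly pair $(s^*,a)$ at $i$ has $\mathit{Adv}(s^*,a,z)\ge\eta$. Play uniformly random free actions until the state is $s^*$ or $|S|$ steps have passed. If the state is $s^*$, play $a$. This happens with probability at least a constant $p_1>0$. During the round, $z$ and $\log H'$ change by $o(1)$. By (5), the expected increase of $f$ is at least $H'(y')(p_1\eta-o(1))$.

Thus, for fixed small $r$, the drift per round is at least a positive constant. Stop at the end of the first round that finishes outside $[-L,L]$. Optional stopping gives the reverse inequality for $P^+$. After leaving at the top, the investor can win with probability $1-O(r)$ by (3). Again (7) completes the proof. ∎

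### A.2 Proof of Lemma 9

If $\kappa=0$, then by Proposition 6 some regime $R$ has $\ell_R=0$. The triple $(0,0,c_0)$ is an upper certificate. By Lemma 3(3), the triple $(-2D(\cdot,R),0,c_0)$ is a lower certificate.

Now let $\kappa>0$ and $\varepsilon\in(0,1)$. For any curve $U$ in $\mathcal U$, the triple

$$\Big((1-\varepsilon)U,\ (1-\varepsilon)\min_R(\ell_R-U_R''),\ \varepsilon c_0\Big)$$

is an upper certificate, because $\ell_R\ge0$. Such masses come arbitrarily close to $\kappa$. It remains to construct lower certificates.

**Step 1: a linear program.** Fix a rational $\bar\kappa\ge\kappa$, using Proposition 6. Put $\delta=\varepsilon c_0/(16\bar\kappa)$. Choose an integer $J=O(\varepsilon^{-2})$ so that every non-zero number $\ell_R(\pm J\delta)$ exceeds $2\bar\kappa/\delta$.

The variables are a number $\nu$ and vectors $u^j\in\mathcal U$ for $|j|\le J$. Extend the sequence by $u^j=u^J$ for $j>J$ and $u^j=u^{-J}$ for $j<-J$. Put $\nabla^2u^j=(u^{j+1}-2u^j+u^{j-1})/\delta^2$, so that $\sum_{|j|\le J}\nabla^2u^j=0$. Maximise $\nu$ subject to

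$$\nu\le\ell_R(j\delta)-\nabla^2u^j_R\qquad\text{for all regimes }R\text{ and }|j|\le J. \tag{8}$$

The zero solution is feasible. For any feasible solution put $U(z)=\sum_ju^jN(z/\delta-j)$, where $N$ is the fourfold convolution of the indicator of $[-\frac12,\frac12]$. The integer translates of this cubic spline sum to $1$, so $U$ is a curve in $\mathcal U$. Also $U''$ is the piecewise linear interpolation of the values $\nabla^2u^j$ at the points $j\delta$.

Let $m_0$ interpolate in the same way the values $\nu$ for $|j|\le J$ and $0$ for $|j|>J$. Each $\ell_R$ is linear between grid points, so $m_0\le\ell_R-U_R''$ everywhere. Therefore $(2J+1)\delta\nu=\int m_0\le\kappa$.

So the program has an optimum $\nu\ge0$. We fix it and put $\kappa_\varepsilon=(2J+1)\delta\nu\le\kappa$.

**Step 2: a solution that is tight everywhere.** For a class $i$ and $|j|\le J$, say that $(i,j)$ *switches* if some costly pair at $i$ has $P_{sa}u^j-u^j_i=c(s,a)$. Say that it *stays* if $i$ is a regime and (8) is an equality for $(i,j)$. We claim that in some optimal solution every $(i,j)$ switches or stays.

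Some $(R_0,j_0)$ stays in all optimal solutions. Otherwise an average of optimal solutions would make every inequality (8) strict, and $\nu$ could be increased.

The optimal solutions with $u^{j_0}_{R_0}=0$ form a non-empty compact set. To see boundedness, note that the numbers $\nabla^2u^j_{R_0}$ are bounded above and sum to zero. Hence they are bounded, and so are the $u^j_{R_0}$. Lemma 3(1) bounds the other coordinates.

In this set, minimise $\sum_{i,j}u^j_i$. Suppose that $(i,j)$ neither switches nor stays. Then $(i,j)\ne(R_0,j_0)$, and we can lower $u^j_i$ slightly. Its own constraints have slack, the constraints of free pairs are unaffected, and all others can only become slacker. This contradicts minimality and proves the claim.

**Step 3: this solution varies slowly.** We show that $\nabla^2u^j_i\ge-\nu$ for all $i$ and $|j|\le J$. Fix $j$ and suppose that the minimum over $i$ is below $-\nu$. Let $Z$ be the set of classes attaining it.

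For $i\in Z$, the pair $(i,j)$ cannot stay, since $\ell_i\ge0$. So it switches by some costly pair $(s,a)$. As $u^{j\pm1}\in\mathcal U$, we get $\nabla^2u^j_i\ge P_{sa}\nabla^2u^j$. Hence all successors of $(s,a)$ lie in classes of $Z$. Now take $i\in Z$ with $u^j_i$ largest. Then $u^j_i=P_{sa}u^j-c(s,a)<u^j_i$, a contradiction.

The second differences sum to zero, so their positive and negative parts have the same sum, which is at most $(2J+1)\nu$. It follows that

$$\delta\sum_j|\nabla^2u^j_i|\le2\kappa_\varepsilon,\qquad \nabla^2u^j_i\le\kappa_\varepsilon/\delta,\qquad|u^{j+1}_i-u^j_i|\le\kappa_\varepsilon\delta. \tag{9}$$

**Step 4: the certificate.** If $(R,\pm J)$ stays, then $\ell_R(\pm J\delta)\le2\bar\kappa/\delta$ by (9). By the choice of $J$, the function $\ell_R$ then vanishes on that half-line. Consequently, at *every* grid point $j\delta$, $j\in\mathbb Z$, each class either has a costly pair with $P_{sa}u^j-u^j_i=c(s,a)$, or is a regime with $\ell_i-U_i''=m_0$.

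Let $z\in[j\delta,(j+1)\delta]$ and let $i$ be a class. If the second alternative holds at both endpoints, it holds at $z$ by linearity. Otherwise the first holds at an endpoint $j'\delta$. The vector $U(z)$ is a convex combination of $u^{j-1},\dots,u^{j+2}$, so by (9) it is within $2\bar\kappa\delta$ of $u^{j'}$ in each coordinate. Hence

$$(1+\varepsilon)\big(P_{sa}U(z)-U_i(z)\big)-c(s,a)\ge\varepsilon c_0-8\bar\kappa\delta=\varepsilon c_0/2 .$$

Therefore

$$\Big((1+\varepsilon)U,\ m_0+\varepsilon\sum_R|U_R''|,\ \varepsilon c_0/2\Big)$$

is a lower certificate. By (9), its mass is at most $(1+2\varepsilon|S|)\kappa_\varepsilon\le(1+2\varepsilon|S|)\kappa$. ∎

Proposition 8 at $x=0$ shows that the mass of any lower certificate is at least the mass of any upper certificate. Hence $\kappa_\varepsilon\le\kappa\le(1+2\varepsilon|S|)\kappa_\varepsilon$, which is the approximation claimed in Section 3.2.

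### A.3 Proof of Theorem 11

(1) Repeat Appendix A.1 with $m=0$, a constant curve $U$, and $\psi(y)=2ry/\beta\pm Ke(y)$. Then $\psi_i=\psi$. The derivations of (4), (5) and (6) do not use $\alpha>0$. Choose $K$ so that $\beta K/2$ exceeds the hidden constant in (6) by at least $1$.

For the upper bound take $U=0$ and the interval $[-L,-\beta K]$. On it $\psi\le0$ for small $r$, so every regime has $\mu_R(\psi)\ge\beta\psi/2=ry+\beta Ke/2$. All drifts are therefore negative. After an exit at the top, bound the winning probability by $1$.

For the lower bound take $U=-2D(\cdot,R)$ with $R$ bold, and the interval $[-L,K'\log\frac1r]$. We have $\mu_R(\psi)\le\beta\psi/2=ry-\beta Ke/2$, and Lemma 3(3) covers the other classes. So every round has positive drift.

Since $\alpha=0$, there is an end component of free pairs on which $\xi=0$. For a large constant $K'$, after an exit at the top the investor reaches it with $y\ge0$ with probability $1-O(r)$. Remaining there wins.

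For both intervals, the ratio corresponding to (7) is $G(x)+O(\sqrt r\log\frac1r)$. Below the intervals use (3). Above them use $V\le1$ and the strategy just described, respectively. The formula for $\mathbf W_r$ follows as in Theorem 5.

(2) Now $\xi=0$ on all free pairs, and $\xi$ has negative mean on costly pairs. So there is $\gamma>0$ with $\mathbb E\exp(t\xi)\le1$ for all pairs and all $t\in[0,\gamma]$. Then $\exp(\gamma\sum_{k<n}\varrho^{-k-1}\xi_k)$ is a supermartingale, which gives $V(s,y)\le\exp(\gamma y)$. Going to a regime and remaining there shows that $V(s,y)\to1$ as $y\to\infty$, uniformly in $r$. Hence $\mathbf W_r(s,p)+g/r$ is bounded. ∎

## B Proof of Theorem 12

Let $G_r$ be the approximation for $E$ from Theorem 4 or Theorem 11. That is, $G_r=G-\kappa\Gamma(G)r^{1/3}$ if $\alpha>0$, and $G_r=G$ otherwise. For small $r$ it is non-decreasing and $O(1)$-Lipschitz, with values in $[0,1]$. We prove that, uniformly for bounded $x$,

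$$\mathit{Val}^M_r(s,-g/r+x/\sqrt r)=\Pi_s(G_r(x))+o(r^{1/3}). \tag{10}$$

By convexity, the slopes of $\Pi_s$ near the solution of $\Pi_s(u)=p$ are bounded away from zero. The theorem then follows from (10) as in the proof of Theorem 5. Below, $y$ denotes the wealth plus $g/r$.

**Lower bound.** Follow a memoryless deterministic strategy attaining $\Pi_s(G_r(x))$. Outside an event of probability $O(r)$, a run that reaches $B\cup E$ does so within $\log^2\frac1r$ steps. This changes $y$ by $O(\log^2\frac1r)$. In $B$, any $y\ge-2L$ suffices to win with probability $1-O(r)$, by (3) applied to the MEC that was entered.

In $E$, follow an $r$-optimal strategy for $E$ until $y<-L$, and then head for $B$. Runs that never drop below $-L$ are winning. By (3), their conditional probability is at least $G_r(x)-o(r^{1/3})$. The other runs win with conditional probability at least $b-O(r)$. This gives the lower bound in (10).

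**Upper bound.** Fix a strategy. We stop and count the run as winning when it reaches $B$, or when it is in $E$ with $y>L$. An *excursion* starts when a pair outside $E$ is played at a state of $E$, or at time $0$ if $s\notin B\cup E$. It ends at the next visit to $B\cup E$.

Since $E$ is maximal, an excursion from $E$ returns to $E$ with probability bounded away from $1$. So the expected number of excursions is $O(1)$.

Make the states of $B\cup E$ absorbing, with gain $g-1$. Every flow of this modified MDP has mean payoff below $g$. By duality there are $h'$ and $\gamma>0$ such that

$$F(t,a)-g+P_{ta}h'-h'(t)\le-\gamma\qquad\text{for all pairs with }t\notin B\cup E .$$

So, for a small constant $\gamma'>0$, the process $\exp(\gamma'(y+h'))$ is a supermartingale after the first step of an excursion, as long as $y\le2L$. Each excursion therefore raises $y$ by more than $\log^2\frac1r$ with conditional probability $O(r)$. The probability that some excursion does so is also $O(r)$. An endless excursion that does not do so has negative drift and loses almost surely.

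Define a process $Z_n$ as follows.

- In $E$, put $Z_n=b+(1-b)u_n$, where $u_n$ is the value $\mathit{Val}^E_r$ of the current configuration.
- During an excursion, put $Z_n=\Pi_{s_n}(u')$, where $u'$ is the value of $u_n$ at its start. For an initial excursion take $u'=G_r(x)$.
- In $B$, put $Z_n=1$.

For a pair $(t,a)$ with $t$ in $E$, convexity gives

$$P_{ta}\Pi_\cdot(u')\le(1-u')P_{ta}\Pi_\cdot(0)+u'\le b+(1-b)u'.$$

Thus $Z_n$ is a supermartingale, except when $u'$ is updated on a return to $E$. By the previous paragraph and the uniform approximation of $\mathit{Val}^E_r$ by $G_r$, these updates add $o(r^{1/3})$ in total expectation.

At a stop we have $Z_n\ge1-O(r)$, by (3). It remains to consider runs that eventually use only pairs of $E$. The number $u_n$ bounds the conditional probability of using only such pairs from time $n$ on and winning. By Lévy's zero-one law, $u_n\to1$ on almost all of these runs that are winning. Hence the winning probability is at most $Z_0+o(r^{1/3})$, which is the upper bound in (10). ∎
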